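# The Price of Latent Context: How Well Can a Corpus Predict Hallucination?

Claude

*Autonomous unpublished manuscript*

## Abstract

A prompt can mean different things to different users, so an answer copied from an error-free corpus can still be wrong. For unambiguous arbitrary facts with many candidate answers, Kalai, Nachum, Vempala and Zhang showed that the singleton rate of $N$ training examples determines the least error rate of a calibrated language model to within roughly $N^{-1/2}$. They suggested extending their framework to latent context. We determine how much of their theorem survives in one such extension. Each prompt has hidden meanings with arbitrary answers, and its vector of meaning probabilities is drawn independently from a common unknown distribution.

With calibration averaged over thresholds, there is still a sharp error floor. But the best worst-case accuracy with which any corpus statistic can predict it is $\Theta((\ln N)^{-3})$. The lower bound uses only $O(\ln N)$ meanings per prompt. The same obstruction affects post-training. For corpora without abstentions, a fixed rule is exactly optimal under binary grading. Under any fixed confidence target in $(0,1)$, the minimax regret against a learner who knows the unknown distribution is $\Theta((\ln N)^{-3/2})$.

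## 1 Introduction

Suppose a language model is asked:

> In what year was John Adams born? Reply with the year only.

The answer is 1735 if the user means the president and 1947 if the user means the composer. A corpus may contain both answers, each correct where it appeared. A model that reproduces the corpus distribution perfectly will sometimes give one user the other's answer.

Kalai, Nachum, Vempala and Zhang (2025), henceforth KNVZ, develop a statistical theory of hallucination in which validity depends only on the prompt and the response. Their Section 5 names *latent context* as a limitation and proposes it as an extension. We study this extension for their Arbitrary Facts model, where their conclusions are sharpest.

### 1.1 Predicting errors after pretraining

The singleton rate $\mathrm{sr}$ is the number of prompts answered exactly once in the corpus, divided by the corpus size $N$. With $K$ candidate answers per prompt, Theorem 2 of KNVZ says that the statistic $T=\mathrm{sr}$ has two properties, for $\varepsilon=O(1/K+\ln N/\sqrt N)$:

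1. Every algorithm has $\mathrm{err}\ge T-\delta-\varepsilon$, with probability at least 99%.
2. Some algorithm has $\mathrm{err}+\delta\le T+\varepsilon$, with probability at least 99%.

Here $\mathrm{err}$ is the generative error rate and $\delta$ measures miscalibration. One can therefore read the unavoidable error rate from the corpus.

With latent context, a natural hope is to repair $\mathrm{sr}$ by counting disagreements among answers to the same prompt. We show that no repair comes close to the original accuracy. Over all statistics $T$, the smallest worst-case slack in properties 1 and 2 is
$$\varepsilon=\Theta\!\left(\frac1{\ln^3N}\right).$$
Predicting the floor to within $\varepsilon$ can thus require $\exp(\Theta(\varepsilon^{-1/3}))$ examples.

The exponent has a short explanation. Suppose each prompt appears about $n$ times. The frequencies of its minor meanings form a *signature*. About $e^{n^{1/3}}$ signatures can be told apart, even though the answers themselves are arbitrary. A signature may predict whether the main meaning is slightly more or less likely than usual, and this information changes the error floor by about $1/n$. Once $n$ exceeds a large multiple of $\ln^3N$, no signature need occur twice. The corpus then cannot reveal whether signatures predict anything.

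### 1.2 Learning when to abstain

KNVZ recommend grading with an explicit confidence target $t$, so that answering pays only when the chance of being right exceeds $t$. For unambiguous arbitrary facts, the optimal policy can be written down in advance.

With latent context, choosing the best guess remains easy: it is the most frequent answer. Deciding whether to give that guess is much harder, as Table 1 shows.

| Task | One meaning per prompt | Hidden meanings, worst case |
|---|---|---|
| Error in predicting the floor | $O(N^{-1/2})$, by Good–Turing | $\Theta((\ln N)^{-3})$ |
| Regret under binary grading | $0$ | $0$ |
| Regret under a fixed target $0<t<1$ | $0$ | $\Theta((\ln N)^{-3/2})$ |

*Table 1: Rates in the model of Definition 1. The last two rows assume that the corpus contains no abstentions.*

**Contributions.** We identify the error floor for arbitrary facts with latent context (Theorem 1). Our main result determines, up to constant factors, how accurately it can be predicted or attained from the corpus (Theorems 2 and 3). Seven meanings per prompt already rule out the $N^{-1/2}$ rate (Theorem 4). We also determine the minimax regret under confidence targets (Theorem 5).

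## 2 Related work

Kalai and Vempala (2024) connected hallucination to the Good–Turing estimator (Good, 1953), and KNVZ added prompts and abstentions. These are the closest results to ours. Das and Srivastava (2026) extend the missing-mass bounds through the rate at which a model produces unseen statements. Guo and Li (2026) derive hallucination from memory limits. In these works, validity does not depend on a hidden variable of the user.

Ambiguity has been studied from other directions. Liu et al. (2025) show that a loss-minimizing estimate can be implausible under every latent state. Zucchet, Lee and Linderman (2026) study the costs of ambiguous distributions, including their cost in model capacity. Johnson et al. (2024) use pairs of responses to separate ignorance from inherent randomness. On abstention, Jiang (2026) studies the sample cost of a confidence threshold and relates it to missing mass. To our knowledge, the two logarithmic rates in Table 1 are new.

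Our problem belongs to empirical Bayes (Robbins, 1956). For a single distribution, the regret against an oracle that knows the unlabeled probabilities decays polynomially (Orlitsky and Suresh, 2015; Han et al., 2025). Falahatgar et al. (2020) study competitive estimation of conditional distributions. Logarithmic rates also arise in empirical Bayes estimation of functions of limited smoothness (Kang, Polyanskiy and Teh, 2026). Here the quantity to be learned is simply a posterior mean.

The scale $n^{1/3}$ comes from the literature on sample profiles (Acharya, Das and Orlitsky, 2012; Acharya et al., 2013; Tang, 2022). So does the idea of separating unlabeled distributions by quadratically spaced probabilities. Those papers bound redundancy up to logarithmic factors. To learn arbitrary mixtures we need an approximation by a linear space, which we prove in Lemma 5. We also use the quadratic score of Brier (1950) and the minimum-distance method of Yatracos (1985).

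## 3 Pretraining errors with latent context

Throughout, $\|\cdot\|$ is the Euclidean norm and IDK is the abstention response.

### 3.1 Ambiguous facts

**Definition 1 (Ambiguous Facts).** An *instance* consists of:

- a distribution $\mu$ on a finite set of prompts;
- answering probabilities $\alpha_c\in(0,1]$;
- a set $\mathcal R$ of $K$ candidate answers;
- a distribution $G$ over probability vectors of length $k\le K$.

Independently for each prompt $c$, draw weights $w_c\sim G$ and uniformly random distinct answers $a_{c,1},\dots,a_{c,k}\in\mathcal R$. These draws form the *world*.

A user has a prompt $c\sim\mu$ and a hidden meaning $z\sim w_c$. The valid responses for this user are $a_{c,z}$ and IDK. A training example is $(c,a_{c,z})$ with probability $\alpha_c$, and $(c,\mathrm{IDK})$ otherwise. Let $p$ be its distribution. The corpus $S$ consists of $N$ independent examples from $p$.

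Every training example is valid for its own user. The case $k=1$ is the Arbitrary Facts model with a common answer set.

Let $\pi_c$ be the distribution of $a_{c,z}$ for $z\sim w_c$, and put $\nu(c)=\mu(c)\alpha_c$. A language model $\hat p(r\mid c)$ does not see $z$, so its error rate is
$$\mathrm{err}=\sum_c\mu(c)\sum_{r\in\mathcal R}\hat p(r\mid c)\,(1-\pi_c(r)).$$

An algorithm or statistic is a possibly randomized function of $S$. It is *informed* if it may also depend on the whole instance. It is *uninformed* if it may depend on everything in the instance except $G$. Neither kind sees the world. Probabilities are over the world, the corpus and any internal randomness.

**Calibration.** Write $\hat p(c,r)=\mu(c)\hat p(r\mid c)$ and define
$$\delta=\int_0^1|\hat p(\mathcal A_\tau)-p(\mathcal A_\tau)|\,d\tau,\qquad
\mathcal A_\tau=\{(c,r): r=\mathrm{IDK}\ \text{ or }\ \hat p(r\mid c)>\tau\alpha_c\}.$$
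KNVZ compare $\hat p$ and $p$ at a single threshold of about $1/K$. We average over thresholds and measure them relative to $\alpha_c$. The calibrated model in their upper bound also has $\delta=0$ in our sense.

The change is needed because their single threshold cannot detect ambiguity. Suppose $\alpha_c=1$, $K$ is large, and there are two known, equally likely answers. Then $p$ itself errs half the time. Yet a model that gives each answer probability $2/K$, and otherwise abstains, passes the single-threshold test exactly.

### 3.2 The error floor

Let $q_c=\mathbb E[\pi_c\mid S]$. The *ideal base model* answers from $q_c$ with probability $\alpha_c$ and otherwise says IDK. It is the informed model that minimizes expected cross-entropy. Its expected error given $S$ is the *floor*
$$\Phi=\sum_c\nu(c)\,(1-\|q_c\|^2).$$
This definition does not involve any choice of calibration measure.

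**Theorem 1 (Error floor).** There is an absolute constant $C$ such that in every instance:

(a) Every algorithm, informed or not, satisfies $\mathrm{err}\ge\Phi-\delta-C/\sqrt N$ with probability at least 99%.

(b) The ideal base model satisfies $|\mathrm{err}-\Phi|+\delta\le C/\sqrt N$ with probability at least 99%.

The proof is in Appendix A. For $k=1$, the floor is $1-1/K$ times the missing mass, which the singleton rate estimates.

For another example, take two equally likely meanings and let $K\to\infty$. Then $1-\|q_c\|^2$ tends to $1$ if no answer to $c$ has been seen, to $3/4$ if one distinct answer has been seen, and to $1/2$ if both have.

### 3.3 The limits of corpus statistics

The floor depends on $G$. Our main theorem limits how much of this dependence can be learned.

**Theorem 2 (Lower bound).** There is an absolute constant $\kappa>0$ with the following property. For every sufficiently large $N$, there are $k=O(\ln N)$ and a uniform prompt distribution such that, with $\alpha_c\equiv1$ and any $K\ge k$:

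(a) For every uninformed statistic $T$, there is a $G$ for which
$$\Pr\left[|T-\Phi|\ge\frac{\kappa}{\ln^3N}\right]\ge\frac1{10}.$$

(b) For every uninformed algorithm, there is a $G$ for which
$$\Pr\left[\mathrm{err}+\delta\ge\Phi+\frac{\kappa}{\ln^3N}\right]\ge\frac1{10}.$$

**Theorem 3 (Upper bound).** There are an absolute constant $C$, a statistic $T$ that uses only $S$ and $\mathcal R$, and an algorithm that uses only $S$, $\mathcal R$ and the $\alpha_c$, with the following property. In every instance and for every $N\ge2$, with probability at least 99%,
$$|T-\Phi|+|\mathrm{err}-\Phi|+\delta\le\frac C{\ln^3N}.$$

The bound does not depend on the number of prompts, meanings or answers. The algorithm uses empirical frequencies for prompts answered at least a constant times $\ln^3N$ times. For a rarer prompt with $n$ answers, it follows Good and Turing in learning from the prompts with $n+1$ answers. The statistic is the algorithm's quadratic score on held-out examples. The proofs are in Appendices B–D.

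**Corollary 1.** The smallest $\varepsilon$ for which an uninformed statistic has properties 1 and 2 in every Ambiguous Facts instance is $\Theta((\ln N)^{-3})$. Here property 1 ranges over informed algorithms. The conclusion holds whether or not the algorithm in property 2 may be informed.

*Proof.* Suppose $T$ has both properties. Apply property 1 to the ideal base model, and Theorem 1(a) to the algorithm of property 2. Together with Theorem 1(b), this gives $|T-\Phi|\le\varepsilon+O(N^{-1/2})$ with probability at least 96%. Theorem 2(a) now gives the lower bound.

The upper bound follows from Theorems 1(a) and 3. Both are proved by bounding expectations, so their failure probabilities can be halved by doubling $C$. ∎

### 3.4 A bounded number of meanings

For a fixed number of meanings the rate is polynomial, with an exponent that shrinks as the number grows.

**Theorem 4.** Fix $k\ge7$, and consider instances with this known value of $k$. Theorem 2 holds with $\kappa_kN^{-4/(k+2)}$ in place of $\kappa/\ln^3N$. Theorem 3 holds with $C_kN^{-2/(k+9)}$ in place of $C/\ln^3N$. The positive constants $\kappa_k$ and $C_k$ depend only on $k$.

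The optimal rate is therefore $N^{-\Theta(1/k)}$. At $k=7$ it is no faster than $N^{-4/9}$.

## 4 Post-training and confidence targets

In this section $\alpha_c\equiv1$. Under the KNVZ rule with target $t\in[0,1)$, a correct answer earns $1$, IDK earns $0$, and a wrong answer loses $t/(1-t)$. A model's score is thus
$$\sum_c\mu(c)\sum_{r\in\mathcal R}\hat p(r\mid c)\,\frac{\pi_c(r)-t}{1-t}.$$
Binary grading is the case $t=0$. No calibration is required.

The *regret* of an algorithm is the best expected score of an informed algorithm minus its own expected score. Both see the same corpus, so regret does not charge for facts that are missing from it.

**Theorem 5 (Confidence targets).** Suppose $\alpha_c\equiv1$.

(a) For $t=0$, giving a most frequent training answer to each prompt has zero regret in every instance. Ties, including those for unseen prompts, may be broken arbitrarily.

(b) There is an uninformed algorithm that, given any $t\in(0,1)$, has regret at most $\dfrac{C}{(1-t)\ln^{3/2}N}$ in every instance. Here $C$ is absolute and $N\ge2$.

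(c) For each $t\in(0,1)$ there is a $\kappa_t>0$ such that, for all sufficiently large $N$, every uninformed algorithm has regret at least $\kappa_t/\ln^{3/2}N$ in some instance with $k=O(\ln N)$.

The proof is in Appendix E. The theorem does not argue against confidence targets. It shows that they pose a statistical problem that is absent under binary grading.

## 5 Discussion and limitations

**Worst-case rates.** The hard instances depend on $N$, and we have not optimized constants. The theorems limit guarantees that hold uniformly over $G$. They do not predict numerical error rates for present corpora.

**A common distribution of ambiguity.** All prompts share $G$ and $\mathcal R$, whatever their popularity. The lower bounds carry over to any larger family of instances. The upper bounds use this assumption.

**Several correct answers.** Each user in our model has exactly one correct answer. Variation among equally acceptable phrasings is a different phenomenon, and we do not model it.

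**Computation and exact exponents.** We make no claim that our estimator is efficient. For fixed $k$, the two exponents in Theorem 4 do not match.

## 6 Conclusions

The singleton theorem says both that calibrated models have an error floor and that the corpus reveals it. For ambiguous facts, the first statement survives with accuracy $N^{-1/2}$. The second survives, in the worst case, only with accuracy $(\ln N)^{-3}$. Faster guarantees require an assumption about ambiguity, such as a bound on the number of meanings.

## A Proof of the floor theorem

A *predictor* $v$ assigns to each prompt a probability vector $v_c$ on $\mathcal R$. Define
$$\ell(v)=\sum_c\nu(c)\bigl(1-2\langle v_c,\pi_c\rangle+\|v_c\|^2\bigr),\qquad
\rho(v)=\sum_c\nu(c)\|v_c-q_c\|^2.$$

**Lemma 1.** From any model $\hat p$ and the $\alpha_c$ alone, one can compute a predictor $v$ with $\mathrm{err}+\delta\ge\ell(v)$.

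*Proof.* For $r\in\mathcal R$, put $u_c(r)=\hat p(r\mid c)/\alpha_c$ and $x_c(r)=\min(u_c(r),1)$. The pair $(c,r)$ lies outside $\mathcal A_\tau$ for a set of $\tau\in[0,1]$ of measure $1-x_c(r)$. Passing to complements and dropping the absolute value gives
$$\delta\ge\sum_c\nu(c)\langle\pi_c-u_c,\mathbf 1-x_c\rangle.$$
Also $\mathrm{err}=\sum_c\nu(c)\langle u_c,\mathbf 1-\pi_c\rangle$. In the sum of these expressions, the coefficient of $\nu(c)$ is
$$1-\|\pi_c\|^2+\|x_c-\pi_c\|^2+\langle u_c-x_c,\;x_c-\pi_c\rangle.$$
The last term is nonnegative, because $u_c(r)>x_c(r)$ only when $x_c(r)=1$. Let $v_c$ be the Euclidean projection of $x_c$ onto the probability simplex. Then $\|v_c-\pi_c\|\le\|x_c-\pi_c\|$, which proves the claim. ∎

**Lemma 2.** If vectors $y_c$ with $\|y_c\|\le1$ are computed from $S$, then
$$\mathbb E\Bigl(\sum_c\nu(c)\langle y_c,\pi_c-q_c\rangle\Bigr)^2\le\frac2N.$$

*Proof.* Let $n_c\sim\mathrm{Bin}(N,\nu(c))$ count the non-IDK answers to $c$. These counts are independent of the world. If $n_c\ge1$, the empirical distribution of those answers estimates $\pi_c$ with mean squared error at most $1/n_c$, and the posterior mean does at least as well. If $n_c=0$, the posterior mean has mean squared error at most $1$. Hence
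$$\mathbb E\bigl[\|\pi_c-q_c\|^2\bigm| n_c\bigr]\le\frac2{n_c+1},\qquad
\nu(c)\,\mathbb E\frac1{n_c+1}=\frac{1-(1-\nu(c))^{N+1}}{N+1}\le\frac1N.\tag{1}$$
Given $S$, the $\pi_c$ are independent with means $q_c$. The expectation in the lemma is therefore at most $\sum_c\nu(c)^2\,\mathbb E\|\pi_c-q_c\|^2\le2/N$. ∎

Expanding the square gives $\ell(v)=\Phi+\rho(v)-2\sum_c\nu(c)\langle v_c,\pi_c-q_c\rangle$. So every predictor computed from $S$ satisfies
$$\mathbb E\,|\ell(v)-\Phi-\rho(v)|\le3/\sqrt N.\tag{2}$$

Let $p_v$ be the model that answers from $v_c$ with probability $\alpha_c$ and otherwise says IDK. Let $I_{c,\tau}$ be the indicator vector of $\{r:v_c(r)>\tau\}$. Then $\|I_{c,\tau}\|\le\tau^{-1/2}$ and $\int_0^1I_{c,\tau}\,d\tau=v_c$. For the model $p_v$,
$$\delta=\int_0^1\Bigl|\sum_c\nu(c)\langle I_{c,\tau},v_c-\pi_c\rangle\Bigr|\,d\tau
\;\ge\;\Bigl|\sum_c\nu(c)\langle v_c,v_c-\pi_c\rangle\Bigr|=|\mathrm{err}-\ell(v)|.\tag{3}$$

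*Proof of Theorem 1.* Part (a) follows from Lemma 1, (2), $\rho\ge0$ and Markov's inequality. For the ideal base model $p_q$, Lemma 2 gives $\mathbb E|\mathrm{err}-\Phi|\le\sqrt{2/N}$. With (3), it also gives $\mathbb E\delta\le\sqrt{2/N}\int_0^1\tau^{-1/2}d\tau$. Markov's inequality proves (b). ∎

## B Lower-bound analysis

### B.1 The construction

Fix $t\in(0,1)$ and put $\Lambda=8000/(1-t)$. Let $\alpha_c\equiv1$, let $\mu$ be uniform on $M$ prompts, and put $n=N/M$. Asymptotic statements refer to $N\to\infty$ with $n\to\infty$.

Suppose $U$ is a finite set of nondecreasing probability vectors of length $L$, called *signatures*, with three properties:

- **(H1)** Every entry is at most $t/(2(1-t))$.
- **(H2)** Distinct $u,u'\in U$ satisfy $\|\sqrt u-\sqrt{u'}\|^2\ge\Lambda L/n$, with square roots taken entrywise.
- **(H3)** $|U|\ge50M^2$.

We construct such sets in Section B.3. Note that (H2) forces $L\le n$. Put $k=L+1$ and define
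$$h=\frac1{10}\sqrt{\frac{t(1-t)}n},\qquad w(u,s)=\bigl(t+sh,\;(1-t-sh)\,u\bigr)\quad\text{for }u\in U,\ s=\pm1.$$
Call $a_c=a_{c,1}$ the *main answer*. By (H1), every other answer has probability at most $t/2+h$.

For a function $\sigma:U\to\{\pm1\}$, let $G_\sigma$ be the law of $w(u,\sigma(u))$ for uniform $u$. Let $\bar G$ be the law of $w(u,s)$ for independent uniform $u$ and $s$. Write $u_c$ and $s_c$ for the signature and sign of prompt $c$.

Let $Q$ be the experiment that draws $\sigma$ uniformly and then runs the instance $G_\sigma$. Under $Q$, the quantities $q$, $\Phi$ and $\rho$ refer to $G_\sigma$.

If the $M$ signatures are distinct, their signs under $Q$ are independent and uniform. By (H3), a signature repeats with probability at most $1/100$. Therefore
$$\text{the laws of (world, }S\text{) under }Q\text{ and under }\bar G\text{ are within total variation }1/100.\tag{4}$$

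### B.2 Signatures can be read, but signs cannot

**Lemma 3.** Under $Q$, for each prompt $c$:

(a) There are estimates $\hat a_c$ and $\hat u_c$, computed from $S$, with $\Pr[\hat a_c\ne a_c]=o(h^2)$ and $\Pr[\hat u_c\ne u_c]\le0.001+o(1)$.

(b) For large $N$, every guess of $s_c$ computed from $S$ without $\sigma$ is wrong with probability at least $0.36$.

*Proof.* (a) Let $\hat a_c$ be a most frequent answer to $c$. Given the world, each answer's count is binomial. Its mean is at least $(t-h)n$ for the main answer, and at most $(t/2+h)n$ for each of the other $L\le n$ answers. By Chernoff bounds, except with probability $O(n)e^{-\Omega_t(n)}=o(h^2)$, we have $\hat a_c=a_c$ and $n_c\le2n$, and the number $m$ of non-main answers is at least $(1-t)n/2$.

Given $m$, the meanings behind those answers are independent draws from $u_c$. Their empirical distribution $g$ satisfies
$$\mathbb E\|\sqrt g-\sqrt{u_c}\|^2\le\sum_{j:\,u_c(j)>0}\frac{\mathbb E(g(j)-u_c(j))^2}{u_c(j)}\le\frac Lm.$$
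Since $u_c$ is sorted, sorting $g$ does not increase this distance. When $\hat a_c=a_c$, the sorted vector is observable: it lists the relative frequencies of the answers other than $\hat a_c$, padded with zeros.

Let $\hat u_c$ be the signature nearest to that list in the distance of (H2). A mistake requires squared distance at least $\Lambda L/(4n)$ from $u_c$. By Markov's inequality, this has probability at most $4n/(\Lambda m)\le0.001$.

(b) First work under $\bar G$. Reveal all signatures, all answers $a_{c',z}$, the other prompts' signs, and the sequence of prompts. The count of the main answer to $c$ is then sufficient for $s_c$, and its law is $\mathrm{Bin}(n_c,t+s_ch)$. If $n_c\le2n$, the Kullback–Leibler divergence between the two possibilities is at most
$$\frac{2n(2h)^2}{(t-h)(1-t+h)}=0.08+o(1).$$
By Pinsker's inequality, their total variation distance is at most $1/4$. Every guess thus errs with probability at least $3/8-o(1)$. By (4), passing to $Q$ loses at most $0.01$. ∎

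**Lemma 4.** For large $N$, every predictor $v$ computed from $S$ without $\sigma$ satisfies $Q[\rho(v)\ge h^2/40]\ge1/4$.

*Proof.* The number $q_c(\hat a_c)$ is the conditional mean of $\pi_c(\hat a_c)$ given $(\sigma,S)$. Its mean squared error is at most that of the estimate $t+h\sigma(\hat u_c)$. By Lemma 3(a), this is at most $(0.004+o(1))h^2$. Hence
$$|q_c(\hat a_c)-\pi_c(\hat a_c)|\le h/2$$
except with probability $0.016+o(1)$.

Now guess $s_c=+1$ exactly when $v_c(\hat a_c)>t$. If this guess is wrong and $\hat a_c=a_c$, then $|v_c(\hat a_c)-\pi_c(\hat a_c)|\ge h$. By Lemma 3(b), we get $\|v_c-q_c\|\ge h/2$ with probability at least $0.344-o(1)\ge1/3$.

The fraction $X$ of prompts with this property lies in $[0,1]$ and has mean at least $1/3$. So $X\ge1/10$ with probability at least $(1/3-1/10)/(9/10)>1/4$. Finally, $\rho(v)\ge Xh^2/4$. ∎

### B.3 Proof of Theorem 2 and the lower bound in Theorem 4

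Take $t=3/4$. Assume for now that $n=o(\sqrt N)$, and put $\varepsilon=h^2/200=\Theta(1/n)$. By (2), uniformly over instances and predictors,
$$|\ell(v)-\Phi-\rho(v)|\le\varepsilon\quad\text{with probability }1-o(1).\tag{5}$$

**Algorithms.** For an uninformed algorithm, the predictor of Lemma 1 does not use $\sigma$. By Lemma 4 and (5), we have $\mathrm{err}+\delta\ge\Phi+4\varepsilon$ with $Q$-probability at least $1/4-o(1)$. The same holds for some fixed $\sigma$. This proves part (b) with gap $\Theta(1/n)$.

**Statistics.** Suppose that $\Pr[|T-\Phi|\ge\varepsilon]<1/10$ under $\bar G$ and under every $G_\sigma$. Let $\bar q$ be the posterior-mean predictor for $\bar G$.

Under $\bar G$ we have $\rho(\bar q)=0$. So (5) gives $\ell(\bar q)<T+2\varepsilon$ with probability at least $0.9-o(1)$. This event depends only on the world, the corpus and the randomness of $T$. By (4), its $Q$-probability is at least $0.89-o(1)$.

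Under each $G_\sigma$, (5) gives $\ell(\bar q)>T+\rho(\bar q)-2\varepsilon$ with probability at least $0.9-o(1)$. Combining the two events, $\rho(\bar q)<4\varepsilon=h^2/50$ with $Q$-probability at least $0.79-o(1)$. This contradicts Lemma 4, and proves part (a) with gap $\Theta(1/n)$.

It remains to choose $U$ and $M$.

**Logarithmically many meanings.** This choice works for every fixed $t$. Let $L=\lceil24\ln N\rceil$. By Hoeffding's inequality, a Hamming ball of radius $L/4$ contains at most an $e^{-L/8}$ fraction of $\{0,1\}^L$. Greedy selection therefore gives at least $N^3$ strings $\beta$ at pairwise distance at least $L/4$.

The sum $Z=\sum_{j=1}^L(j^2+j\beta_j)$ lies in $[L^3/3,L^3]$ and takes at most $L^2$ values. Keep the strings with its most common value, and let $U$ consist of the vectors
$$u(j)=\frac{j^2+j\beta_j}Z,\qquad j=1,\dots,L.$$
These vectors are increasing and have entries at most $6/L$. There are at least $N^3/L^2$ of them. So (H1) and (H3) hold for large $N$ whenever $M\le N$.

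Since $\sqrt{j^2+j}-j\ge\sqrt2-1$, distinct signatures satisfy
$$\|\sqrt u-\sqrt{u'}\|^2\ge\frac L4\cdot\frac{(\sqrt2-1)^2}{L^3}\ge\frac1{24L^2}.$$
Taking $M=\lfloor N/(24\Lambda L^3)\rfloor$ gives (H2) and $n=\Theta_t(\ln^3N)$. This proves Theorem 2.

**A fixed number of meanings.** Let $L=k-1$. For $t=3/4$, (H1) is automatic. Let $U$ contain all nondecreasing probability vectors whose entries are multiples of $1/m$, where $m=\lfloor\sqrt{n/(4\Lambda L)}\rfloor$.

Since $|\sqrt x-\sqrt y|\ge|x-y|/2$ on $[0,1]$, (H2) holds. Moreover,
$$|U|\ge\frac1{L!}\binom{m+L-1}{L-1}=\Omega_k\bigl(n^{(k-2)/2}\bigr).$$
As $M=N/n$, (H3) holds once $n$ is a sufficiently large constant times $N^{4/(k+2)}$. Choose the integer $M$ accordingly. For $k\ge7$ we have $n=o(\sqrt N)$, as required. ∎

## C Profile distributions lie near a small linear space

The *profile* of a sample is the multiset of its nonzero counts. For example, the sample $x,y,x,z$ has profile $\{2,1,1\}$. Let $P_w^n$ be the law of the profile of $n$ independent draws from $w$.

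**Lemma 5.** There is an absolute constant $C_1$ with the following property. For all integers $L\ge2$ and $1\le n\le L^3$, there is a linear space $W_n$ of real functions on profiles with total count $n$ such that:

- $\dim W_n\le e^{C_1L}$;
- for every probability vector $w$ of any finite length, $P_w^n$ is within $\ell_1$ distance $C_1L^{-3}$ of $W_n$.

*Proof.* **Step 1: a product formula.** Identify a multiset of positive integers with a monomial in commuting variables $x_1,x_2,\dots$, and put $x_0=1$. Signed measures on multisets become power series with absolutely summable coefficients. They satisfy $\|fg\|_1\le\|f\|_1\|g\|_1$. Define
$$F(\lambda)=\sum_{m\ge0}e^{-\lambda}\frac{\lambda^m}{m!}\,x_m,\qquad\lambda_j=nw_j.$$
The product $\prod_jF(\lambda_j)$ is the law of the profile of independent Poisson counts with means $\lambda_j$. To obtain $P_w^n$, restrict it to total count $n$ and divide by $\Pr[\mathrm{Poi}(n)=n]\ge1/(e\sqrt n)$.

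This is a linear map of norm at most $eL^{3/2}$. It therefore suffices to approximate the product within $O(L^{-5})$. We treat small and large $\lambda_j$ separately.

**Step 2: the factors with $\lambda_j<1$.** By Markov's inequality, their total count exceeds $L^8$ with probability at most $L^{-5}$. Let $m_0=\lceil8\log_2L\rceil+1$. One of their counts reaches $m_0$ with probability at most
$$\sum_{j:\lambda_j<1}\frac{\lambda_j^{m_0}}{m_0!}\le\frac{L^3}{2^{m_0-1}}\le L^{-5}.$$
Their product is thus within $2L^{-5}$ of the span of a fixed set of at most $(L^8+1)^{m_0}=e^{O(L)}$ monomials.

**Step 3: a local expansion.** The function $F$ is entire with values in $\ell_1$, and $\|F(\zeta)\|_1=e^{|\zeta|-\operatorname{Re}\zeta}$. Let $i\ge1$ be an integer and let $\zeta=i^2+iy$ with $y$ complex. Then
$$|\zeta|\le\frac{|\zeta|^2+i^4}{2i^2}=\operatorname{Re}\zeta+\frac{|y|^2}2.$$
Write $F(i^2+iy)=\sum_{d\ge0}y^d\,b_{i,d}$, where each $b_{i,d}$ is a fixed real power series. Cauchy's estimate on the circle $|y|=12$ gives, with $C_0=e^{72}$,
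$$\|y^db_{i,d}\|_1\le C_04^{-d}\qquad\text{for }|y|\le3.\tag{6}$$
Each $\lambda_j\ge1$ equals $i_j^2+i_jy_j$, where $i_j=\lfloor\sqrt{\lambda_j}\rfloor$ and $0\le y_j\le3$. Note that $\sum_ji_j^2\le L^3$.

**Step 4: truncating the factors with $\lambda_j\ge1$.** Put $d_i=\max(0,\lceil2\log_2(L/i)\rceil)$, so that $2^{-d_i}\le i^2/L^2$. In the expansion of $F(\lambda_j)$, let the *head* $H_j$ be the sum of the terms with $d\le d_{i_j}$. Call the others *tail terms*. With $\xi_j=C_0i_j^2/L^2$, (6) and $\|F(\lambda_j)\|_1=1$ give
$$\sum_{d>d_{i_j}}2^d\|y_j^db_{i_j,d}\|_1\le\xi_j,\qquad\|H_j\|_1\le1+\xi_j,\qquad\sum_j\xi_j\le C_0L.$$

Expand the product by choosing, from each factor, either its head or one tail term. The *excess* of a choice is the sum of the degrees $d$ of its tail terms. The choices with excess above $J$ have total norm at most
$$2^{-J}\prod_j(1+2\xi_j)\le2^{-J}e^{2C_0L}.$$
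This is at most $L^{-5}$ for a suitable $J=O(L)$. Discard those choices.

**Step 5: counting what remains.** Now expand the heads as well. Each remaining term is a scalar multiple of a product $\prod_jb_{i_j,e_j}$, for some degrees $e_j$. By commutativity, this product depends only on the multiset of pairs $(i_j,e_j)$.

Give a pair $(i,d)$ the cost
$$\omega(i,d)=\frac{i^2}{L^2}+d\cdot\mathbf 1[d>d_i].$$
Every remaining multiset has total cost at most $L+J$. The number of multisets with this property is at most
$$e^{L+J}\sum_{\text{finite multisets}}e^{-\text{total cost}}
=\exp\Bigl(L+J+\sum_{i,d}g(\omega(i,d))\Bigr),\qquad g(x)=-\ln(1-e^{-x}).$$

The pairs with $d\le d_i$ contribute at most $\sum_{i\ge1}\psi(i/L)$ to the last sum, where
$$\psi(x)=\bigl(2+2\max(0,\log_2(1/x))\bigr)\,g(x^2).$$
This function is decreasing. It is integrable on $(0,\infty)$, being $O(\ln^2(1/x))$ near zero and $O(e^{-x^2})$ at infinity. The contribution is therefore at most $L\int_0^\infty\psi=O(L)$.

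For $x\ge1$ we have $g(x)\le2e^{-x}$. So the other pairs contribute at most $2\sum_{i,d\ge1}e^{-i^2/L^2-d}=O(L)$.

The product of the large factors is thus within $L^{-5}$ of a space of dimension $e^{O(L)}$ that does not depend on $w$. Multiplying by the approximation of Step 2 multiplies the two dimension bounds and leaves total error $O(L^{-5})$. ∎

**Lemma 6.** Fix $k$, and let $1\le n\le N$ with $N\ge2$. For $w$ of length $k$, all the $P_w^n$ are within $\ell_1$ distance $O_k(1/N)$ of one linear space of dimension $O_k(n^{k/2}\ln^kN)$.

*Proof.* Use (6) for each of the $k$ factors, with $i_j=\max(1,\lfloor\sqrt{\lambda_j}\rfloor)$. Truncate each at degree $\lceil\log_2N\rceil$. The product changes by $O_k(N^{-2})$, and Step 1 multiplies this error by at most $e\sqrt n$. Each truncated factor lies in a fixed space of dimension $O(\sqrt n\ln N)$. ∎

## D Upper-bound analysis

We use two standard facts (Devroye and Lugosi, 2001, Chapters 3–4):

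1. If $W$ is a linear space of real functions of dimension at most $D$, the sets $\{f>0\}$ with $f\in W$ have VC dimension at most $D$.
2. For a class of VC dimension at most $D$, the empirical law $\hat P$ of $M\ge1$ independent draws from $P$ satisfies $\mathbb E\sup_A|\hat P(A)-P(A)|=O(\sqrt{D/M})$.

Fix a cutoff $n_0$ and $D\ge1$. Suppose that for each $j\le n_0$, all the $P_w^j$ lie within $\ell_1$ distance $\eta$ of a space $W_j$ of dimension at most $D$. By convexity, so does every mixture $P_G^j=\int P_w^j\,dG(w)$. For Theorem 3, we pad weight vectors with zeros to length $K$, so $k$ need not be known. For Theorem 4, they have length $k$.

### D.1 The algorithm and the statistic

Hold out the last $m=\lceil\sqrt N\rceil$ examples. Call the rest $S'$, and let $N'=N-m$. We may assume $N$ is large, since small $N$ is absorbed into the constants. Let $n'_c$ count the answers to $c$ in $S'$, and put $q'_c=\mathbb E[\pi_c\mid S']$.

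For $1\le j\le n_0$, let $M_j$ be the number of prompts with $n'_c=j$. Let $\hat P_j$ be the empirical law of their profiles. Choose a mixing distribution $\hat G_j$ to minimize
$$\sup_{f\in W_j}\bigl|P^j_{\hat G_j}(f>0)-\hat P_j(f>0)\bigr|.$$
The minimum exists because the mixtures form a compact set. If $M_j=0$, choose $\hat G_j$ arbitrarily.

Define the predictor $v$ as follows:

- If $n'_c\ge n_0$, call $c$ *frequent*. Let $v_c$ be the empirical distribution of its answers in $S'$.
- If $n'_c<n_0$, call $c$ *rare*. Let $v_c$ be the posterior mean given its answers in $S'$, computed under $\hat G_{n'_c+1}$. If those answers have probability zero under that prior, use the uniform vector.

The algorithm outputs $p_v$. The statistic is
$$T=\frac1m\sum_{(c,r)\text{ held out},\ r\ne\mathrm{IDK}}\bigl(1-2v_c(r)+\|v_c\|^2\bigr).$$

### D.2 Rare prompts

**Lemma 7.** $\displaystyle\gamma:=\mathbb E\sum_{c\text{ rare}}\nu(c)\|v_c-q'_c\|_1=O\bigl(n_0\sqrt{D/N}+\eta\bigr)$.

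*Proof.* Condition on all the counts $n'_c$. The profiles used to choose $\hat G_j$ are then independent draws from $P_G^j$. Let $\Delta$ be the largest deviation between $\hat P_j$ and $P_G^j$ on the sets $\{f>0\}$ with $f\in W_j$. By minimality, $P^j_{\hat G_j}$ and $P^j_G$ differ by at most $2\Delta$ on each such set.

Write their difference as $f+e$, with $f\in W_j$ and $\|e\|_1\le2\eta$. Summing over $\{f>0\}$ and $\{-f>0\}$ gives $\|f\|_1\le4\Delta+2\eta$. Hence
$$\mathbb E\|P^j_{\hat G_j}-P^j_G\|_1=O\Bigl(\sqrt{D/(M_j+1)}+\eta\Bigr).\tag{7}$$
This also holds trivially when $M_j=0$.

Under any mixing distribution, the law of a sequence of $j$ answers is invariant under permuting positions and relabeling answers. It is therefore uniform given its profile. So (7) also bounds the distance between the two laws on sequences, which we call $P$ (true) and $\tilde P$ (estimated).

For a sequence $x$ of $j-1$ answers, let $q'_x$ and $v_x$ be the corresponding predictions of the next answer. The triangle inequality gives
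$$P(x)\|q'_x-v_x\|_1\le\|P(x,\cdot)-\tilde P(x,\cdot)\|_1+|P(x)-\tilde P(x)|.$$
The answers to a prompt with $n'_c=j-1$ are independent of $\hat G_j$. Summing over $x$ therefore shows that, for such a prompt, $\mathbb E\|v_c-q'_c\|_1$ is at most twice the bound in (7).

It remains to average over the counts. Add one fresh example to $S'$, and let $M_j^+$ be the number of prompts that now have $j$ answers. If the fresh example answers a prompt with $n'_c=j-1$, then $M_j^+=M_j+1$. By symmetry among the $N'+1$ examples,
$$\mathbb E\sum_{c:\,n'_c=j-1}\frac{\nu(c)}{\sqrt{M_j+1}}=\frac{\mathbb E\bigl[j\sqrt{M_j^+}\,\bigr]}{N'+1}.$$
Since $\sum_jjM_j^+\le N'+1$, Cauchy–Schwarz gives $\sum_{j\le n_0}j\sqrt{M_j^+}\le n_0\sqrt{N'+1}$. The lemma follows. ∎

### D.3 Proof of Theorem 3 and the upper bound in Theorem 4

**Distance from the ideal predictor.** For a rare prompt, $\|v_c-q'_c\|^2\le\|v_c-q'_c\|_1$. For a frequent prompt, given the counts, Jensen's inequality yields
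$$\mathbb E\|v_c-q'_c\|^2\le\mathbb E\|v_c-\pi_c\|^2\le1/n_0.$$

Next, $q_c=q'_c$ unless a held-out example answers $c$. That event has probability at most $m\nu(c)$, and it is independent of the world and $S'$. Given that event, Jensen's inequality bounds the mean of $\|q_c-q'_c\|^2$ by $\mathbb E\|\pi_c-q'_c\|^2$. By (1) applied to $S'$,
$$\mathbb E\sum_c\nu(c)\|q_c-q'_c\|^2\le\frac{2m}{N'}.$$
Altogether,
$$\mathbb E\rho(v)=O\bigl(\gamma+1/n_0+N^{-1/2}\bigr).\tag{8}$$

**Calibration.** Split the sum defining $\delta$ in (3) into rare and frequent prompts. For rare prompts, write $v_c-\pi_c=(v_c-q'_c)+(q'_c-\pi_c)$. The first part contributes at most $\gamma$ to $\mathbb E\delta$. The second contributes $O(N^{-1/2})$, by Lemma 2 applied to $S'$.

For frequent prompts, condition on the world and the counts. The variables $X_{c,\tau}=\langle I_{c,\tau},v_c-\pi_c\rangle$ are then independent across $c$. Each has nonnegative mean, because the mean of its $r$-th summand is the covariance of $v_c(r)$ with a nondecreasing function of $v_c(r)$. Moreover,
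$$\int_0^1\mathbb EX_{c,\tau}\,d\tau=\mathbb E\|v_c-\pi_c\|^2\le\frac1{n_0},\qquad
\mathbb EX_{c,\tau}^2\le\frac2{\tau(n'_c+1)}.$$
Bound $\mathbb E|\sum_c\nu(c)X_{c,\tau}|$ by the mean of the sum plus its standard deviation. Integrating over $\tau$, the frequent prompts contribute at most
$$\frac1{n_0}+2\Bigl(\sum_c\frac{2\nu(c)^2}{n'_c+1}\Bigr)^{1/2}.$$
By (1), this has expectation $1/n_0+O(N^{-1/2})$. Thus $\mathbb E\delta$ obeys the same bound as (8).

**The statistic.** Given the world and $S'$, the statistic $T$ averages $m$ independent variables in $[0,2]$ with mean $\ell(v)$. Hence $\mathbb E|T-\ell(v)|\le N^{-1/4}$.

Combining these bounds with (2), (3) and Lemma 7 gives
$$\mathbb E\bigl[\,|T-\Phi|+|\mathrm{err}-\Phi|+\delta+\rho(v)\bigr]
=O\Bigl(\frac1{n_0}+\eta+n_0\sqrt{\frac DN}+N^{-1/4}\Bigr).\tag{9}$$

For Theorem 3, apply Lemma 5 with $L=\lfloor\ln N/(2C_1)\rfloor$ and $n_0=L^3$. Then $D\le\sqrt N$, and (9) is $O((\ln N)^{-3})$.

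For Theorem 4, apply Lemma 6 with $n_0=\lceil N^{2/(k+9)}\rceil$. The third term in (9) is $O_k(N^{-5/(2(k+9))}\ln^{k/2}N)$, so the total is $O_k(N^{-2/(k+9)})$.

Markov's inequality completes both proofs. ∎

## E Post-training analysis

*Proof of Theorem 5.* Given $S$, answering $r$ to prompt $c$ has expected score $(q_c(r)-t)/(1-t)$, and IDK has score $0$.

(a) It suffices to show that $q_c(r)\ge q_c(r')$ whenever $r$ and $r'$ have counts $i\ge j$. The prior on $\pi_c$ is invariant under exchanging $r$ and $r'$. Put $x=\pi_c(r)$ and $y=\pi_c(r')$, and let $Y\ge0$ be the likelihood factor from the remaining answers. Averaging over the exchange shows that $q_c(r)-q_c(r')$ is a positive multiple of the prior expectation of
$$(x-y)(x^iy^j-x^jy^i)\,Y.$$
This quantity is nonnegative.

(b) Use the predictor $v$ constructed for Theorem 3. Give an answer maximizing $v_c(r)$ if that maximum exceeds $t$, and otherwise say IDK. This policy maximizes estimated scores, each of which is within $\|v_c-q_c\|/(1-t)$ of the true conditional score. Its regret is therefore at most $2\sqrt{\mathbb E\rho(v)}/(1-t)$. Now apply (9).

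(c) Use the experiment $Q$ of Appendix B with the given $t$ and logarithmically many meanings. Then $h=\Theta_t((\ln N)^{-3/2})$. Multiply all scores by $1-t$.

For large $N$, the main answer is the most probable answer. A player who saw the world would therefore earn $h$ on prompt $c$ if $s_c=+1$, and $0$ otherwise. No response earns more. We compare two algorithms with this player.

An informed algorithm can answer $\hat a_c$ when $\sigma(\hat u_c)=+1$ and abstain otherwise. By Lemma 3(a), its expected shortfall is at most $(0.001+o(1))h$.

For an uninformed algorithm, sample its response to $c$ and guess $s_c=+1$ exactly when that response is not IDK. A wrong guess costs at least $h$. Indeed, either the model abstains when it could earn $h$, or it answers when every answer has probability at most $t-h$. By Lemma 3(b), its expected shortfall is at least $0.36h$.

Its regret, averaged over $\sigma$, is thus at least $h/3$ for large $N$. Some $G_\sigma$ attains at least this average. ∎
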